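# Value set iteration with a near-optimal discount-free convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value set iteration (VSI) solves a discounted Markov decision process by combining each Bellman backup with the value functions of a set of policies. Chang (2014) stated that if $N$ policies are sampled per iteration, the probability that one more sample beats the result of $k$ iterations is $O((N+1)^{-k})$. We show that the worst-case probability for that algorithm is in fact $1/(kN+1)$. We then give a sampling rule whose rate is faster than exponential. With $n$ states and $N$ policy evaluations per iteration, the probability of being beaten at even one state is at most $((n-1)/(kN))^k$, for every sampling distribution and discount factor. The rule finds an optimal policy within $n$ iterations. No rule based on policy evaluations can improve this iteration bound, or improve the base of the rate by more than a logarithmic factor. For product distributions we also give a variant that needs only linear algebra and one linear program per iteration.

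**Keywords:** Markov decision processes; Value iteration; Policy evaluation; Randomized algorithms; Lower bounds

## 1. Introduction

Let $(X,A,P,R)$ be a Markov decision process (MDP) with $n$ states, finite action sets $A(x)$, rewards $R(x,a)$, transition probabilities $P^a_{xy}$ and discount factor $\gamma\in(0,1)$ (Puterman, 1994). Let $\Pi$ be the set of deterministic stationary policies. A policy $\pi$ has transition matrix $P_\pi$ and value function $V^\pi$, and $V^*=\max_\pi V^\pi$. The space $B(X)$ of real functions on $X$ carries the maximum norm. Maxima and inequalities are pointwise, so $u\not\le v$ means that $u(x)>v(x)$ for some $x$. For $v\in B(X)$ put

$$g_v(x,a):=R(x,a)+\gamma\sum_{y\in X}P^a_{xy}v(y)-v(x).$$

Then $V^\pi$ is the only solution of $g_v(x,\pi(x))=0$, $x\in X$. Value iteration repeatedly applies $L(v)(x):=v(x)+\max_a g_v(x,a)$ and converges to $V^*$ at rate $\gamma$.

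Value set iteration (VSI), due to Chang (2014), selects a set $\Delta_k\subseteq\Pi$ at iteration $k=1,2,\dots$ and computes

$$V_k=T(V_{k-1},\Delta_k):=L\Big(\max\Big\{V_{k-1},\max_{\pi\in\Delta_k}V^\pi\Big\}\Big).$$

We take $V_0\le V^*$. Monotonicity of $L$ then gives $\max_{\pi\in\Delta_k}V^\pi\le V_k\le V^*$. Write $\Phi_k$ for the maximum of $V^\pi$ over $\Delta_1\cup\dots\cup\Delta_k$. The *policy switching* policy $\pi_{\rm ps}(\Delta)$ copies, at each state, a member of $\Delta$ with the largest value there. It satisfies $V^{\pi_{\rm ps}(\Delta)}\ge\max_{\pi\in\Delta}V^\pi$ (Chang, Hu, Fu, & Marcus, 2013).

In Chang's algorithm VSI–PS, $\Delta_k$ contains $\pi_{\rm ps}(\Delta_{k-1})$ and $N$ independent samples from a distribution $d$ on $\Pi$. Throughout, $Z$ is a further independent sample from $d$, and probabilities refer to both $Z$ and the run. With iterations counted from one, Theorem 4 of Chang (2014) asserts that

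$$\Pr\{\delta\cdot V^Z>\delta\cdot\Phi_k\}\le (N+1)^{-(k-1)},\qquad k\ge2,\tag{1}$$

for every $d$ and every initial state distribution $\delta$. This bound is attractive because it does not involve $\gamma$, but it is false (Proposition 1). We therefore ask what rate $N$ policies per iteration can deliver.

An *evaluation* of $\pi$ returns the action values $Q^\pi(x,a)=V^\pi(x)+g_{V^\pi}(x,a)$, and hence $V^\pi$. It costs $O(n^2|A|+n^3)$ operations, which is what Chang charges for each member of $\Delta_k$. An *$N$-rule* evaluates a batch of at most $N$ policies per iteration and recommends a policy $\hat\pi_k$ after iteration $k$. It may be randomized and adaptive. It knows $X$, the action sets, $\gamma$ and $d$, and it learns about $P$ and $R$ only through evaluations.

Our main result, Theorem 3, is an $N$-rule for VSI such that

$$\Pr\{V^Z\not\le\Phi_k\}\le\Big(\frac{n-1}{kN}\Big)^k\quad\text{for all }k\ge 1,\qquad \Phi_k=V^*\quad\text{for }k\ge n.\tag{2}$$

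This holds for every $d$ and $\gamma$, and it covers all initial distributions at once. Theorem 7 shows that the dependence on $n$ is necessary and that (2) is nearly optimal. Theorem 5 gives a computationally efficient variant for product distributions, and Proposition 6 treats weaker and inexact evaluations.

For comparison, Howard's policy iteration needs $O(\frac m{1-\gamma}\log\frac1{1-\gamma})$ evaluations, where $m=\sum_x|A(x)|$ (Scherrer, 2016). For unrestricted $\gamma$ it can need exponentially many, even on deterministic MDPs (Zhong & Ye, 2026). Random-Action-Removal takes $e^{O(\sqrt{n\ln(m/n)})}$ expected steps for any $\gamma$ (Zwick, 2026). Graur, Sidford, and Tu (2026) use random policies to reduce exact solution to $\tilde O(n)$ approximate solutions of an MDP, at an accuracy that depends on $\gamma$. A strongly polynomial algorithm for linear programming has also been announced (OpenAI, 2026; see Comin, 2026). Our bounds count iterations and evaluations, and we do not claim a better running time for an explicitly given MDP.

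Several ingredients come from earlier work. Querying only outside the span of previous data is standard in noise-free linear prediction (Li, Littman, & Walsh, 2008). Sampling only what cannot yet be inferred is the method of Kane, Lovett, Moran, and Zhang (2017). Its batch form (Ben-Eliezer, Hopkins, Yang, & Yu, 2022) pays for the whole dimension in each batch, whereas Lemma 2 divides the dimension among the batches. That lemma combines the leave-one-out argument of Gärtner and Welzl (2001) with a chain length similar to the eluder dimension (Russo & Van Roy, 2013). The affine spaces of Section 2.2 appear in Dadashi, Taïga, Le Roux, Schuurmans, and Bellemare (2019). The lower bounds build on the familiar combination lock (see, e.g., Koenig & Simmons, 1993).

## 2. Value set iteration with adaptive sampling

### 2.1. General framework

We begin with the correct rate for sampling from a fixed distribution.

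**Proposition 1.** *VSI–PS satisfies $\Pr\{\delta\cdot V^Z>\delta\cdot\Phi_k\}\le1/(kN+1)$. No smaller bound holds for all MDPs, even with one state and uniform $d$.*

**Proof.** The event makes $Z$ the strict maximizer of $\delta\cdot V^\pi$ among $kN+1$ independent samples from $d$, which gives the bound. Now take one state, $q$ actions with distinct rewards, and uniform $d$. Policy switching returns the best action sampled so far, so the probability equals $q^{-1}\sum_{i=0}^{q-1}(i/q)^{kN}$. This tends to $1/(kN+1)$ as $q\to\infty$. ∎

For $N=1$ and $k=4$ the limit is $1/5$, while (1) gives $1/8$. The proof of (1) multiplies the probabilities of events that involve the same $Z$ and are not independent.

Such a product is valid if each batch is drawn conditionally on not being covered by the earlier ones. The next lemma bounds it. Let $\Omega$ be a finite set. Let $K$ map subsets of $\Omega$ to subsets of $\Omega$, with $E\subseteq K(E)\subseteq K(E')$ whenever $E\subseteq E'$. Call a sequence $\omega_1,\dots,\omega_t$ *new after $E$* if

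$$\omega_i\notin K(E\cup\{\omega_1,\dots,\omega_{i-1}\})\quad\text{for all }i.$$

Let $\ell(E)$ be the greatest length of such a sequence.

**Lemma 2.** *Suppose that $\ell(\emptyset)\le r+1$ with $r\ge0$. A process starts from $E_0=\emptyset$. In round $j$, depending on its past, it either stops or chooses an integer $N_j\ge1$ and a distribution $\mu_j$ supported on $\Omega\setminus K(E_{j-1})$. It then adds $N_j$ independent samples from $\mu_j$ to obtain $E_j$. Put $Y_j=N_j\,\mu_j(\Omega\setminus K(E_j))$, with $Y_j=0$ once the process has stopped. Then for $k\ge1$,*

$$\mathbb E[Y_1\cdots Y_k]\le(r/k)^k.$$

**Proof.** If $\ell(\emptyset)=0$, the process stops at once. Otherwise let $f_0(s)=1$ and $f_k(s)=(s/k)^k$ for $s\ge0$. Consider any history whose current set $E$ has $s:=\ell(E)-1\ge0$. We show by induction on $k$ that the expected product of the next $k$ factors is at most $f_k(s)$. This is trivial if $k=0$ or if the process stops.

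Suppose that the next round draws $\omega_1,\dots,\omega_M$ from $\mu$, and let $\omega_{M+1}$ be one more independent draw. Put

$$E^{(i)}=E\cup\{\omega_j:j\le M+1,\ j\ne i\},\qquad I=\{i:\omega_i\notin K(E^{(i)})\}.$$

Note that $\ell(E^{(i)})\ge1$ for $i\in I$. By the induction hypothesis and symmetry, the expected product is at most

$$M\,\mathbb E\Big[f_{k-1}\big(\ell(E^{(M+1)})-1\big);\ M+1\in I\Big]=\frac M{M+1}\,\mathbb E\sum_{i\in I}f_{k-1}\big(\ell(E^{(i)})-1\big).\tag{3}$$

Fix $i\in I$ and let $t=\min\{|I|,M\}$. List the $\omega_j$ with $j\in I\setminus\{i\}$. If $|I|\le M$, put one $\omega_h$ with $h\notin I$ in front of them. The list has length $t$, and it is new after $E$ by the support condition, the definition of $I$ and monotonicity of $K$. Its members lie in $E^{(i)}$, so it remains new after $E$ when followed by any sequence that is new after $E^{(i)}$. Hence $0\le\ell(E^{(i)})-1\le s-t$.

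Since $M|I|/(M+1)\le t$, the quantity (3) is at most $\max_{0\le t\le s}t\,f_{k-1}(s-t)$. By the arithmetic–geometric mean inequality, this is at most $f_k(s)$. ∎

For a set $E$ of policies, let $U(E)$ be the affine hull of their value functions, with $U(\emptyset)=\emptyset$. Define

$$W(E):=U(E)+\mathbb R\mathbf 1,\qquad K(E):=\{\pi\in\Pi:V^\pi\in W(E)\}.$$

The map $v\mapsto g_v$ is affine, and $g_{v+c\mathbf 1}=g_v-(1-\gamma)c$. The evaluations of $E$ therefore determine $g_v$ for all $v\in W(E)$. A policy $\pi$ belongs to $K(E)$ exactly when the equations $g_v(x,\pi(x))=0$, $x\in X$, have a solution in $W(E)$, and that solution is $V^\pi$. Thus $K(E)$ and the value functions of all its members are known without further evaluations. The following algorithm spends its evaluations on the remaining policies.

**VSI with conditional sampling (VSI–CS)**

1. **Initialization:** Choose $V_0\le V^*$, $N\ge1$ and $d$. Set $E_0=\emptyset$ and $k=1$.
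2. **Loop:**
   - 2.1 If $\Pi\setminus K(E_{k-1})$ has positive probability under $d$, draw $N$ independent policies from $d$ conditioned on this set. Otherwise take any one policy in this set. Evaluate the chosen policies and add them to $E_{k-1}$ to form $E_k$.
   - 2.2 Form $\Delta_k$ by taking, for each $x$, a maximizer of $V^\pi(x)$ over $K(E_k)$. Set $V_k=T(V_{k-1},\Delta_k)$ and $\hat\pi_k=\pi_{\rm ps}(\Delta_k)$.
   - 2.3 Stop if $K(E_k)=\Pi$. Otherwise increase $k$ by one.

All quantities keep their final values after the algorithm stops. The backup $T$ plays no part in choosing the batches or $\hat\pi_k$, so these choices form an $N$-rule. Moreover $\Phi_k=\max_{\pi\in K(E_k)}V^\pi$, and both $V_k$ and $V^{\hat\pi_k}$ lie between $\Phi_k$ and $V^*$.

Part 1 of the next theorem is the rate in (2). Part 2 sharpens it for a fixed $\delta$ and shows that the guarantee of VSI–PS is retained. Parts 3 and 4 concern exact optimality.

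**Theorem 3.** *For every MDP, $\gamma\in(0,1)$, $d$ and $k\ge1$, VSI–CS has the following properties.*

1. $\Pr\{V^Z\not\le\Phi_k\}\le\big(\frac{n-1}{kN}\big)^k$.
2. *For every $\delta$,*
$$\Pr\{\delta\cdot V^Z>\delta\cdot\Phi_{k+1}\}\le\frac1{N+1}\Big(\frac{n-1}{kN}\Big)^k,\qquad \Pr\{\delta\cdot V^Z>\delta\cdot\Phi_k\}\le\frac1{kN+1}.$$
3. *It stops within $n$ iterations, and then $\Phi_k=V_k=V^{\hat\pi_k}=V^*$.*
4. *Let $d$ be uniform, $|A(x)|\le q$ for all $x$, $2\le q\le N$ and $\beta\in(0,1)$. Then it stops within $k$ iterations with probability at least $1-\beta$ whenever*
$$k\ge\frac{n\ln q+\ln(1/\beta)}{\ln(N/\log_qN)}.$$

**Proof.** The first policy gives $\dim W(E)=1$, and adding a policy outside $K(E)$ raises the dimension by one. At dimension $n$ we have $K(E)=\Pi$. This proves part 3 and shows that $\ell(\emptyset)\le n$.

Let $p_j=d(\Pi\setminus K(E_j))$, so that $p_0=1$. Apply Lemma 2 with $\Omega=\Pi$, $r=n-1$ and $N_j=N$, stopping the process when $p_j=0$. The sets $K(E_j)$ increase, so $p_j=p_{j-1}Y_j/N$. Consequently

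$$\mathbb E\,p_k=N^{-k}\,\mathbb E[Y_1\cdots Y_k]\le\Big(\frac{n-1}{kN}\Big)^k.\tag{4}$$

Part 1 follows because $Z\in K(E_k)$ implies $V^Z\le\Phi_k$.

The first event in part 2 requires $Z\notin K(E_k)$. Condition on this and on the first $k$ iterations. Then $Z$ and the $N$ policies of the next batch are independent and identically distributed, and the event requires $Z$ to be strictly best among them. Its probability is therefore at most $\mathbb E\,p_k/(N+1)$.

For the second bound, implement step 2.1 by rejection from a single stream of independent samples from $d$. Both accepted and rejected samples end up in $K(E_k)$. So the first $kN$ members of the stream lie in $K(E_k)$ almost surely, including when $p_k=0$. The symmetry argument of Proposition 1 now applies.

In part 4 the hypothesis gives $n/k\le\log_qN$. Also, $K(E_k)\ne\Pi$ implies $p_k\ge q^{-n}$. By (4) and Markov's inequality, this has probability at most $q^n(\log_qN/N)^k\le\beta$. ∎

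### 2.2. Example: value set iteration with probing

Implemented directly, VSI–CS can take exponential time between evaluations. This can be avoided when $d$ is a *product distribution*, meaning that the actions $Z(x)$ are independent. The uniform distribution is an example.

For $S\subseteq X$ and $\rho\in\Pi$, let

$$F(S,\rho):=\{v\in B(X):g_v(x,\rho(x))=0\text{ for all }x\notin S\}.$$

Since $I-\gamma P_\rho$ is invertible, this affine space has dimension $|S|$. It contains the value function of every policy that agrees with $\rho$ outside $S$.

Let $S(E)$ be the set of states $x$ such that $g_{V^\pi}(x,a)\ne0$ for some $\pi\in E$ and $a\in A(x)$. Then

$$g_v(x,a)=0\quad\text{for all }v\in U(E),\ x\notin S(E),\ a\in A(x).\tag{5}$$

In particular, $U(E)\subseteq F(S(E),\rho)$ for every $\rho$. A single batch is enough to fill out the larger space.

**Lemma 4.** *Let $S'\subseteq S=S(E)$ and $F(S',\rho)\subseteq U(E)$. From the evaluations of $E$ one can construct a set $E'$ of $|S\setminus S'|$ policies, called probes, such that $U(E\cup E')=F(S,\rho)$.*

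**Proof.** List $E$ as $\pi_1,\dots,\pi_t$. Put $X_0=S'$ and $X_i=X_{i-1}\cup S(\{\pi_i\})$, so that $X_t=S$. Let $\sigma_i$ equal $\pi_i$ on $X_i$ and $\rho$ elsewhere. By (5) applied to $\{\pi_i\}$, we have $V^{\sigma_i}=V^{\pi_i}$.

For $x\in X_i\setminus X_{i-1}$, choose $a$ with $g_{V^{\pi_i}}(x,a)\ne0$. The probe $\tau_x$ is $\sigma_i$ with its action at $x$ replaced by $a$. The difference $w_x=V^{\tau_x}-V^{\pi_i}$ is nonzero by the choice of $a$. Since $\tau_x$ and $\sigma_i$ differ only at $x$,

$$(I-\gamma P_{\sigma_i})w_x=c_xe_x\quad\text{with }c_x\ne0,\tag{6}$$

where $e_x$ is the unit vector at $x$.

Let $\Lambda_i=\{w:w=\gamma P_\rho w\text{ outside }X_i\}$. This space has dimension $|X_i|$. It contains $\Lambda_{i-1}$ and the $w_x$ with $x\in X_i\setminus X_{i-1}$. Suppose that a linear combination $w$ of these $w_x$ lies in $\Lambda_{i-1}$. Then $w=\gamma P_\rho w$ outside $X_{i-1}$, and $w=\gamma P_{\sigma_i}w$ on $X_{i-1}$ by (6). Hence $\|w\|\le\gamma\|w\|$ and $w=0$. By (6) all the coefficients vanish.

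Counting dimensions shows that $\Lambda_{i-1}$ and these $w_x$ span $\Lambda_i$. The hull $U(E\cup E')$ contains $F(S',\rho)=V^\rho+\Lambda_0$ and has every $w_x$ as a direction. It therefore contains $V^\rho+\Lambda_t=F(S,\rho)$. The reverse inclusion holds by (5) and because the probes agree with $\rho$ outside $S$. ∎

**VSI with probing (VSI–PR)**

1. **Initialization:** Choose $V_0\le V^*$, $N\ge1$ and a product distribution $d$. Evaluate $N$ independent samples from $d$ to form $E_1$, and let $\rho_1$ be one of them. Set $S_0=\emptyset$ and $k=1$.
2. **Loop:**
   - 2.1 Find a policy $\hat\pi_k$ that is optimal among those agreeing with $\rho_k$ outside $S_{k-1}$. Set $V_k=T(V_{k-1},E_k\cup\{\hat\pi_k\})$.
   - 2.2 Put $S_k=S(E_k)$ and $b_k=|S_k\setminus S_{k-1}|$. Stop if $b_k=0$.
   - 2.3 Draw $\lceil N/b_k\rceil$ independent samples from $d$, and overwrite each by $\rho_k$ on $S_k$. For each resulting policy $\rho$, construct the probes of Lemma 4 with $E=E_k$ and $S'=S_{k-1}$.
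   - 2.4 Evaluate all these probes and add them to $E_k$ to form $E_{k+1}$. Let $\rho_{k+1}$ be one of the policies $\rho$, and increase $k$ by one.

**Theorem 5.** *For every MDP, $\gamma\in(0,1)$, product distribution $d$ and $k\ge1$, VSI–PR satisfies*

$$\Pr\{V^Z\not\le V^{\hat\pi_{k+1}}\}\le\Big(\frac{n(n+1)}{k^2N}\Big)^k.$$

*It stops with an optimal policy within $n+1$ iterations, and forming $E_k$ takes at most $kN+n$ evaluations in total. Besides sampling and evaluations, an iteration needs one linear program of dimension at most $n$ and a number of arithmetic operations polynomial in $n$, $m$ and $N$.*

**Proof.** Write $U_k=U(E_k)$. We first show by induction that

$$F(S_{k-1},\rho_k)\subseteq U_k.\tag{7}$$

For $k=1$ the left side is $\{V^{\rho_1}\}$. Assume (7), and let $\rho$ be a policy from step 2.3. It agrees with $\rho_k$ on $S_k$, so (5) and (7) give $F(S_{k-1},\rho_k)\subseteq F(S_{k-1},\rho)$. These spaces have equal dimension and hence coincide. Lemma 4 therefore applies, and $U_{k+1}$ is the affine hull of the spaces $F(S_k,\rho)$ for the sampled $\rho$. This proves (7) for $k+1$.

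To carry out step 2.1, minimize $\sum_xv(x)$ over $v\in U_k$ subject to

$$g_v(x,\rho_k(x))=0\quad(x\notin S_{k-1}),\qquad g_v(x,a)\le0\quad(x\in S_{k-1},\ a\in A(x)).$$

The coefficients are known from the evaluations. Every feasible $v$ dominates the optimal value function of the restricted MDP, and that function is feasible by (7). It is therefore the solution, and its tight constraints give $\hat\pi_k$. The counts of iterations and evaluations follow from $\sum_jb_j\le n$.

If $V^\pi\in U_k$, then by (5) changing $\pi$ outside $S_k$ does not change its value. Hence $V^\pi\le V^{\hat\pi_{k+1}}$, and $V^\pi\le V^{\hat\pi_k}$ if $b_k=0$. Thus it suffices to bound the expectation of

$$p_k:=d\{\pi:V^\pi\notin U_k\}.$$

Suppose that $F(S_j,\rho)\subseteq U_j$ for some $\rho$. By (5) and equality of dimensions, $F(S_j,\pi)=U_j$ for every $\pi$. Then $U_j$ contains all value functions and $p_j=0$. By (7) this happens when $b_j=0$, so the final policy is optimal.

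Now apply Lemma 2. Let $\Omega$ be the finite family of all spaces $F(S,\rho)$. Let $K$ send a subfamily to the members of $\Omega$ contained in the affine hull of its union, so that we may take $r=n$. Round $j$ samples the spaces $F(S_{j-1},\pi)$ with $\pi\sim d$. Its size is $N_j=\lceil N/b_{j-1}\rceil$, where $b_0:=1$, and the hull after it is $U_j$. Stop the process as soon as some $F(S_j,\rho)\subseteq U_j$. Until then the support condition of the lemma holds.

Fix the run, and put $U_0=\emptyset$ and $p_0=1$. The event $V^Z\notin U_j$ implies both

$$V^Z\notin U_{j-1}\qquad\text{and}\qquad F(S_{j-1},Z)\not\subseteq U_j.$$

By (5), the first event depends only on the actions of $Z$ in $S_{j-1}$. The second depends only on its actions outside $S_{j-1}$. They are independent because $d$ is a product, so $p_j\le p_{j-1}Y_j/N_j$.

If the process stops before round $k$, then $p_k=0$. Otherwise $b_0+\dots+b_{k-1}\le n+1$, and the arithmetic–geometric mean inequality gives $N_1\cdots N_k\ge(kN/(n+1))^k$. Therefore

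$$\mathbb E\,p_k\le\Big(\frac{n+1}{kN}\Big)^k\,\mathbb E[Y_1\cdots Y_k]\le\Big(\frac{n(n+1)}{k^2N}\Big)^k.\qquad∎$$

### 2.3. Example: conditional sampling with weaker evaluations

The form of the rate in Theorem 3 does not depend on observing action values, or on observing them exactly.

**Proposition 6.** *In each case below, $k$ batches of at most $N$ evaluations yield a set $C_k\subseteq\Pi$ with $\Pr\{Z\notin C_k\}\le(r/(kN))^k$, for any $d$.*

1. *Suppose that an evaluation returns only $V^\pi$. Then one can take $r=nm-1$, and $V^\pi$ is known exactly for all $\pi\in C_k$.*
2. *Let $|R|\le1$ and $H=1/(1-\gamma)$. Suppose that an evaluation returns $\hat Q^\pi$ with arbitrary errors bounded by a known $\xi\in(0,H]$. Then one can take $r=n\log_2(2H\sqrt n/\xi)$, and $V^\pi$ is known to within $24nH\xi$ for all $\pi\in C_k$.*

**Proof.** In each case we define a map $K$ with $\ell(\emptyset)\le r+1$, and increasing sets $C_j\supseteq K(E_j)$ that can be computed from the data, with $C_0=\emptyset$. Batch $j$ is drawn from $d$ conditioned on $\Pi\setminus C_{j-1}$, as long as that set has positive probability. Then $d(\Pi\setminus C_j)\le d(\Pi\setminus C_{j-1})Y_j/N$, and Lemma 2 gives the bound.

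For part 1, let $U_{x,a}=U(\{\sigma\in E:\sigma(x)=a\})$. Define

$$K(E)=\Big\{\pi:\bigcap_xU_{x,\pi(x)}\ne\emptyset\Big\},\qquad C_j=K(E_j).$$

Each $U_{x,a}$ lies in the hyperplane $g_v(x,a)=0$, so a point of the intersection must be $V^\pi$. Adding a policy outside $K(E)$ enlarges at least one of the $m$ hulls. Each hull can grow at most $n$ times, so $\ell(\emptyset)\le nm$.

For part 2, call $\lambda\in\mathbb R^E$ admissible if $\sum_\sigma\lambda_\sigma=1$ and $\sum_\sigma|\lambda_\sigma|\le2(n+1)$. Put $v_\lambda=\sum_\sigma\lambda_\sigma V^\sigma$. Let $K(E)$ consist of the $\pi$ with $\|V^\pi-v_\lambda\|\le2\xi$ for some admissible $\lambda$.

We bound $\ell(\emptyset)$ by the determinant-doubling argument of Awerbuch and Kleinberg (2008). Given a new sequence $\pi_1,\pi_2,\dots$, start with the basis of $\mathbb R^{n+1}$ formed by $(1,V^{\pi_1})$ and the vectors $(0,\xi e_x)$. Its determinant has modulus $\xi^n$. The expansion of each later $(1,V^{\pi_i})$ in the current basis has a coefficient of modulus greater than 2, since otherwise $\pi_i$ would not be new. Exchanging the corresponding basis vector for $(1,V^{\pi_i})$ more than doubles the modulus of the determinant. That modulus never exceeds $(2H\sqrt n)^n$, as one sees by subtracting one policy vector from the other policy vectors and applying Hadamard's inequality. Thus $\ell(\emptyset)\le r+1$.

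Put

$$\hat g_\lambda(x,a)=\sum_\sigma\lambda_\sigma\big(\hat Q^\sigma(x,a)-\hat Q^\sigma(x,\sigma(x))\big),$$

using the first answer received for each $\sigma$. This is within $4(n+1)\xi$ of $g_{v_\lambda}(x,a)$. Let $C_j$ consist of the $\pi$ for which some admissible $\lambda\in\mathbb R^{E_j}$ satisfies $|\hat g_\lambda(x,\pi(x))|\le(4n+8)\xi$ for all $x$. A witness for $\pi\in K(E_j)$ has $|g_{v_\lambda}(x,\pi(x))|\le4\xi$, so $K(E_j)\subseteq C_j$.

Conversely, a witness for $\pi\in C_j$ has $|g_{v_\lambda}(x,\pi(x))|\le(8n+12)\xi$, and hence $\|V^\pi-v_\lambda\|\le(8n+12)H\xi$. The data give $v_\lambda$ to within $2(n+1)\xi$. The total error is at most $24nH\xi$. ∎

### 2.4. Lower bounds

The following bounds apply to every $N$-rule, whatever computation it performs between its exact evaluations.

**Theorem 7.** *Fix $\gamma\in(0,1)$, an $N$-rule and integers $1\le k<n$. Each of the following holds for some deterministic $n$-state MDP with rewards in $\{0,1\}$.*

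1. *For a suitable $d$, and with $\theta=\max\{2,kN/n\}$,*
$$\Pr\{V^Z\not\le V^{\hat\pi_k}\}\ge\tfrac18\,(338\,\theta\log_2\theta)^{-k}.$$
2. *For uniform $d$, $\Pr\{V^Z\not\le V^{\hat\pi_k}\}\ge\frac14(4N)^{-k}$.*
3. *With any prescribed number $q\ge2$ of actions per state, $\hat\pi_k$ is optimal with probability at most $(k(\log_qN+3)+1)/n$.*

**Proof.** A *lock* is a sequence of distinct states $y_1,y_2,\dots$, each with a nonempty set of *good* actions. A good action at $y_1$ pays 1 and stays there. A good action at $y_j$, $j>1$, pays 0 and moves to $y_{j-1}$. Our MDPs consist of disjoint locks and unused states, and all other actions pay 0 and stay in place.

Say that $\pi$ *opens* $y_j$ if it is good at $y_1,\dots,y_j$. Then $V^\pi(y_j)$ equals $\gamma^{j-1}/(1-\gamma)$ if $\pi$ opens $y_j$, and 0 otherwise. For $j>1$, $Q^\pi(y_j,\cdot)$ vanishes unless $\pi$ opens $y_{j-1}$.

We choose the MDP at random, with independent good sets, and prove each bound on average. Some fixed MDP then satisfies it.

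We help the rule by disclosing the identities and good sets of an initial segment of each lock. Suppose that $h$ states of a lock were disclosed before an iteration. Let $G$ be the largest $t\ge0$ such that a single policy of the batch is good at all of $y_{h+1},\dots,y_{h+t}$. We disclose the lock through $y_{h+G+1}$, or to its end if it is shorter. All answers to the batch are functions of the disclosed data. Where the disclosure ends also depends only on the batch and those data. Conditionally on the history, the undisclosed good sets therefore keep their original distribution. If the locks were placed uniformly at random, their undisclosed parts remain uniformly placed among the undisclosed states.

*Part 2.* Use the actions $1,\dots,2N$ and one lock of length $k+1$ in a fixed position. Each of $y_1,\dots,y_k$ has one uniformly chosen good action. A fair coin decides whether the odd or the even actions are good at $y_{k+1}$.

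Given $G=0$ in all earlier iterations, each of the first $k$ iterations has $G=0$ with probability at least $1/2$. So $y_{k+1}$ remains undisclosed with probability at least $2^{-k}$. In that case $\hat\pi_k$ fails to be good there with probability $1/2$. Independently, $Z$ opens $y_{k+1}$ with probability $(2N)^{-k}/2$. Multiplying these three numbers proves part 2.

*Part 3.* Use one lock of length $n$ in a fixed position, with one uniformly chosen good action at each state. In each iteration,

$$\mathbb E\,G\le\sum_{t\ge1}\min\{1,Nq^{-t}\}\le\log_qN+2.$$

The expected number of disclosed states after $k$ iterations is thus at most $k(\log_qN+3)$. The expected number of consecutive further states at which $\hat\pi_k$ is good is at most $\sum_{t\ge1}q^{-t}\le1$. If $\hat\pi_k$ is optimal, the two numbers add up to $n$. Markov's inequality proves part 3.

*Part 1.* If $n<3k$, then $4N<12\theta$ and part 2 suffices. Otherwise set

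$$\alpha=\log_2\theta,\qquad D=k+\lfloor k/\alpha\rfloor,\qquad b=\lfloor n/(3k)\rfloor,\qquad q=1+\lceil12\alpha\theta\rceil.$$

Then $D+1\le3k$ and $b\ge n/(6k)$. Place $b$ disjoint locks $(y_{i,1},\dots,y_{i,D+1})$ uniformly at random in $X$. The actions at every state are the pairs $(i,w)$ with

$$i\in\{1,\dots,b\},\qquad w\in\{1,\dots,q\}^D\times\{1,2\}.$$

Give each lock $i$ an independent uniform word $c_i$ of the same form as $w$. The action $(i',w)$ is good at $y_{i,j}$ when $i'=i$ and $w_j=c_{i,j}$. Let $d$ be uniform on the policies that use the same action at all states.

The random placement forces the rule to divide its batch among the locks. To see this, consider an iteration that starts with $h_i$ disclosed states in lock $i$. Let $G_i$ be the value of $G$ for that lock when only its first $D$ states are counted. For a policy $\sigma$ in the batch, let $\phi_{\sigma,i}$ be the fraction of undisclosed states at which the action of $\sigma$ has first component $i$. Then $\sum_i\phi_{\sigma,i}\le1$. If $t\ge1$ and $h_i+t\le D$, the conditional probability that $\sigma$ is good at the next $t$ states of lock $i$ is at most $\phi_{\sigma,i}q^{-t}$. Summing over $\sigma$, $i$ and $t$ gives

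$$\mathbb E\sum_iG_i\le\frac N{q-1}.$$

The last state of lock $i$ is disclosed within $k$ iterations only if its $G_i$ add up to at least $D+1-k>k/\alpha$. By Markov's inequality, the expected number of such locks is at most

$$\frac{\alpha N}{q-1}\le\frac N{12\theta}\le\frac n{12k}\le\frac b2.$$

At an undisclosed last state, $\hat\pi_k$ fails to be good with conditional probability at least $1/2$. So on average at least $b/4$ last states are not opened by $\hat\pi_k$. The policy $Z$ opens any given last state with probability $1/(2bq^D)$, and these events are disjoint for different locks. Hence

$$\Pr\{V^Z\not\le V^{\hat\pi_k}\}\ge q^{-D}/8.$$

Finally, $q\le13\alpha\theta$, and $q^{1/\alpha}\le2(13\alpha)^{1/\alpha}\le26$ because $\alpha\ge1$. Thus $q^D\le(338\alpha\theta)^k$. ∎

Theorems 3 and 7 have the following consequences.

- For $k<n$, the best worst-case value of $\Pr\{V^Z\not\le V^{\hat\pi_k}\}$ over all $N$-rules is $(n/(kN))^{(1+o(1))k}$ as $kN/n\to\infty$.
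- For every $N$ and $n\ge2$, exactly $n$ iterations are needed in the worst case to recommend an optimal policy with certainty.
- With $q$ actions per state, $(1+o(1))\,n/\log_qN$ iterations are necessary and sufficient to find an optimal policy with probability $1-o(1)$, provided that both $\log_qN$ and $n/\log_qN$ tend to infinity. For sufficiency, take $\beta=1/n$ in Theorem 3.
- No $N$-rule attains the rate (1) for all $\delta$. Take $n=3kN$ in part 1. By the union bound, some state $x$ has $\Pr\{V^Z(x)>V^{\hat\pi_k}(x)\}\ge676^{-k}/(24kN)$. For fixed $k\ge3$ and large $N$, this exceeds $(N+1)^{-(k-1)}$.

## 3. Concluding remark

VSI–PS uses only the pointwise maximum of the value functions it has computed. Their affine hull also determines the values of policies that were never evaluated. Sampling outside that hull replaces the rate $1/(kN+1)$ by $((n-1)/(kN))^k$ with no more evaluations per iteration.

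Two questions remain open. The bases of the upper and lower bounds differ by a factor of order $\log(kN/n)$, and we do not know which is tight. We also do not know whether the rate of Theorem 3 can be attained with polynomial work per iteration. VSI–PR has such work, but it requires a product distribution and loses a factor of about $n/k$ in the base. Finally, the lower bounds concern evaluations of deterministic policies, as used in VSI. They do not apply to methods that evaluate randomized policies or read $P$ directly.
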